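# A Critical Run Length for Adaptive Smoothing in Change-Point Control Charts for Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** A chart for nonparametric profiles needs a bandwidth, and the best one depends on the unknown shift. The chart of Zou, Qiu and Hawkins (2009) selects it by a penalized rule whose theory keeps the false alarm rate fixed. This paper lets the in-control average run length (ARL) grow with the number $n$ of design points, more slowly than any power of $n$. We assume equal spacing, the Epanechnikov kernel, errors with four moments, and bandwidths ranging between two powers of $n$. We find a critical ARL, equal to $(\ln n)^{17/8+o(1)}$ for the recommended penalty. When the ARL is of the critical order or larger, the control limits become powers of $n$, and we determine the exponents at all times up to any fixed multiple of the ARL. Doubling the ARL, or observing one more in-control profile, can then cost a power of $n$ in sensitivity. With limits set in advance, the chart asymptotically ignores linear shifts that a fixed-bandwidth chart detects at once. We identify, to first order, the smallest penalty that prevents this. For normal errors and fixed change and detection times, no chart improves the resulting adaptive detection boundary by a factor of more than 1.13 in squared shift size.

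**Key words and phrases:** Adaptive smoothing, Average run length, Bandwidth selection, Change point, Lower bound, Minimal penalty, Profile monitoring.

## 1. Introduction

The output of a manufacturing process is often recorded as a curve, or profile, and statistical process control is used to decide whether the mean curve has moved. A smooth shift is best detected with a large bandwidth and an oscillating shift with a small one, so it is attractive to let the data choose. Since a decision is made after every profile, the choice has to work at very small false alarm rates. This paper concerns the interplay of these two requirements.

Woodall *et al.* (2004) survey early work on profile monitoring. Zou, Tsung and Wang (2008) build a fixed-bandwidth chart on the generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001). More recently, Liu *et al.* (2026) obtain first-order optimal delays for functional data with a finite basis expansion. Zou, Qiu and Hawkins (2009), called ZQH hereafter, consider the model

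$$y_{is}=g(x_i)+\delta(x_i)I(s>\tau)+\varepsilon_{is},\qquad i=1,\dots,n,\quad s=1,2,\dots,\tag{1.1}$$

where the in-control (IC) curve $g$, the shift $\delta$, the change point $\tau$ and the error distribution $F$ are unknown. Their adaptive change point (ACP) chart combines the sequential formulation of Hawkins, Qiu and Kang (2003) with the bandwidth rule of Guerre and Lavergne (2005).

That rule keeps the largest bandwidth unless a smaller one gains more than a penalty. It then standardizes the selected statistic by the standard deviation of the *largest* bandwidth. In this it differs from the tests of Horowitz and Spokoiny (2001) and Baraud, Huet and Laurent (2003), which put each candidate on its own scale. At a fixed level, Guerre and Lavergne (2005) and ZQH show that adaptation then leaves the asymptotic critical value unchanged. Vanishing levels have been studied for other tests, by Inglot and Ledwina (1996) and Ermakov (2008) among others, but to our knowledge not for this rule.

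In this article, we show how far the ZQH results extend as the IC average run length (ARL) grows. Throughout, the design is equally spaced, the kernel is Epanechnikov's, the errors have four moments, the bandwidths span two powers of $n$, and the ARL tends to infinity but is $n^{o(1)}$.

First, there is a critical ARL at which the control limits become powers of $n$. Their exponents depend on the false alarm rate and increase with the age of the chart. Second, the same exponents give the detection boundary for linear shifts. Below it, a chart with preset limits has, with probability tending to one, exactly the run length it would have had without the shift. Third, the smallest safe penalty is asymptotic to $\{2\ln(J\cdot\mathrm{ARL})\}^{1/2}$ for $J+1$ bandwidths. Fourth, for normal errors and fixed times, a lower bound for all charts shows that little more can be gained once this penalty is used.

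The first two results are the main contribution. The third is a testing analogue of the minimal penalties found in estimation by Birgé and Massart (2007) and Lacour and Massart (2016). The fourth builds on the least favorable prior of Ermakov (1990) and on the mixing over scales in Spokoiny (1996) and Ingster and Suslina (2003). None of them contradicts the fixed-level propositions of ZQH.

Section 2 describes the chart and the results, Section 3 works through an example, and Section 4 lists what remains open. Formal statements and proofs are in the Appendix.

## 2. Methodology

This section has four parts. Subsection 2.1 recalls the ACP chart, Subsection 2.2 gives the critical ARL, Subsection 2.3 gives the minimal penalty and the lower bound, and Subsection 2.4 comments on practice.

### 2.1. Change-point model and the ACP chart

Let $\mathbf Y_s$ be the $s$th profile, and let $\bar{\mathbf Y}_{k,t}$ be the average of profiles $k+1,\dots,t$. The first $m_0$ profiles are IC. The bandwidths are $h_j=h_0a^{-j}$, $j=0,\dots,J$, with

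$$h_0=n^{-p+o(1)},\qquad h_J=n^{-q+o(1)},\qquad 0<p<q\le 1/2.\tag{2.1}$$

Let $\mathbf W_j$ be the local linear smoothing matrix with bandwidth $h_j$, and put $\mathbf V_j=\mathbf I-(\mathbf I-\mathbf W_j)^T(\mathbf I-\mathbf W_j)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\delta\|_n^2=n^{-1}\sum_i\delta^2(x_i)$. The centered GLR statistic for the split $k$ at time $t$ is

$$U_{j,k,t}=\frac{k(t-k)}{t\hat\sigma_t^2}(\bar{\mathbf Y}_{k,t}-\bar{\mathbf Y}_{0,k})^T\mathbf V_j(\bar{\mathbf Y}_{k,t}-\bar{\mathbf Y}_{0,k})-\operatorname{tr}\mathbf V_j .$$

Here $\hat\sigma_t^2=\sum_{s\le t}\|(\mathbf I-\mathbf W_*)\mathbf Y_s\|^2/\{t(n-\operatorname{tr}\mathbf V_*)\}$, where $\mathbf W_*$ and $\mathbf V_*$ use a pilot bandwidth. We set $U_{j,k,t}=0$ if $\hat\sigma_t=0$.

Let $v_j=\sqrt2\|\mathbf V_j\|$ and $w_j=\sqrt2\|\mathbf V_j-\mathbf V_0\|$. For a penalty $\gamma$, the chart computes

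$$\tilde\jmath=\arg\max_j\,(U_{j,k,t}-\gamma w_j),\qquad \tilde T_{k,t}=U_{\tilde\jmath,k,t}/v_0,\qquad lr_t=\max_{m_0\le k<t}\tilde T_{k,t},\tag{2.2}$$

with ties going to the smallest $j$. The signal time $N$ is the first $t>m_0$ with $lr_t>L_t$.

For a nominal IC ARL of $1/\alpha$, the control limit $L_t$ is the smallest number such that

$$\Pr{}^*(lr_t>L_t\mid N\ge t)\le\alpha.\tag{2.3}$$

Under $\Pr^*$, $g=\delta=0$ and the errors follow a calibration distribution $F^*$. This can be $F$, a normal distribution, or the residual distribution used in the ZQH bootstrap (see Remark A2).

### 2.2. The critical ARL

Let $\bar\Phi$ be the standard normal tail function, and define

$$A_n^*=\frac1{J\bar\Phi(\gamma)},\qquad \lambda_n=\alpha A_n^*.\tag{2.4}$$

We call $A_n^*$ the critical ARL. ZQH assume that $\gamma$ is of order $\sqrt{\ln\ln n}$, so $A_n^*$ is at most a power of $\ln n$. Their choice $\gamma=2.5\sqrt{\ln(J+1)}$ gives $A_n^*=(\ln n)^{17/8+o(1)}$.

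Suppose, as they do, that $\gamma$ exceeds $\sqrt{2\ln J}$ by a fixed factor, and let $\lambda_n\to\lambda\in[0,\infty)$. Proposition 1 states that, uniformly for $m_0<t=O(1/\alpha)$,

$$v_0L_t=n^{\beta_t/2+o(1)},\qquad \beta_t=q-(q-p)\min\Big\{1,\frac{\lambda}{t-m_0}\Big\}.\tag{2.5}$$

If instead $\lambda_n/\{\gamma^2\ln(1/\alpha)\}\to\infty$, the first equality holds with $\beta_t=p$. Thus, with the recommended penalty and an ARL of $(\ln n)^{\theta}$, we have $\beta_t=p$ for $0<\theta<17/8$ and $\beta_t=q$ for $\theta>17/8$.

The intuition is as follows. Each pair $(j,k)$ overcomes the penalty by chance with probability about $\bar\Phi(\gamma)$. When it does, division by $v_0$ inflates the statistic by about $(h_0/h_j)^{1/2}$. The smallest bandwidths therefore use up the false alarm budget first, and the limit must clear the values produced by all the others.

Proposition 2 gives the out-of-control (OC) consequence for a linear shift and preset limits.

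- If $n\|\delta\|_n^2\ge n^{\beta_{\tau+1}/2+\epsilon}$, the chart signals by time $\tau+1$ with probability tending to one.
- If $n\|\delta\|_n^2\le n^{\beta_{\tau+1}/2-\epsilon}$, its OC ARL is at least $(1-o(1))/\alpha$.

For such shifts the ACP chart has the boundary of a chart with the fixed bandwidth $n^{-\beta_{\tau+1}}$. As $\tau$ grows, this becomes the worst bandwidth in its grid.

**Remark 1** At $t=m_0+1$ there is only one split. Hence (2.5) also gives the critical value of the fixed-sample Guerre–Lavergne test based on this GLR statistic. □

### 2.3. Minimal penalty and a lower bound

Put $\gamma_*=\sqrt{2\ln(J/\alpha)}$. Among the penalties just considered, any $\gamma\le(1-\epsilon)\gamma_*$ gives $\lambda=0$ and so $\beta_t=q$. In contrast,

$$\gamma^2=2\ln(J/\alpha)+6\ln\ln(J/\alpha)\tag{2.6}$$

gives $\lambda_n\ge\ln^3(J/\alpha)$ and so $\beta_t=p$. We call (2.2) with this penalty the *modified chart*.

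To see how much room remains, fix $m_0\le\tau<t$ and $p<p'<q'<q$, and let $\nu=n\tau(t-\tau)/(t\sigma^2)$, where $\sigma^2$ is the error variance. For a length scale $b$ and a constant $\kappa>0$, define $R_b$ by

$$\nu R_b^2=\kappa\,\gamma_*\,b^{-1/2}.\tag{2.7}$$

Let $\mathcal S_n(\kappa)$ be the set of $\delta\in C^2[0,1]$ such that, for some $b\in[n^{-q'},n^{-p'}]$,

$$R_b\le\|\delta\|_n\le2R_b,\qquad \int_0^1(\delta'')^2\le R_b^2/b^4,\qquad \sup|\delta''|\le R_b\ln n/b^2 .$$

Equation (2.7) has the form of the consistency condition in Proposition 2 of ZQH, with $\gamma_*$ in place of their penalty. By Proposition 3, when errors are normal, no chart with false alarm rate $\alpha$ detects all these shifts if $\kappa\le0.996$. By Proposition 4, the modified chart with $a\le1.4$ detects them all if $\kappa\ge1.123$.

### 2.4. Practical guidelines

*On choosing $\gamma$:* The penalty should depend on the ARL as well as on $J$. Using (2.6) changes nothing else in the implementation.

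*On the size of $A_n^*$:* For $J=4,5,6$ and the recommended penalty, (2.4) is about 330, 490 and 680. These values are comparable to the ARLs of 200 and 370 used by ZQH. Our theory needs $J\to\infty$, however, and does not quantify the loss for such small grids.

## 3. An Example

Take $p=1/7$ and $q=3/10$, which satisfy the bandwidth condition of ZQH, and use their recommended penalty. Table 1 evaluates (2.5).

**Table 1.** The exponent $\beta_{\tau+1}/2$ of the boundary for $n\|\delta\|_n^2$, when a linear shift first affects the $d$th monitored profile ($d=\tau+1-m_0$).

| Chart and IC ARL | $d=1$ | $2$ | $3$ | $5$ | $10$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| ACP, $A_n^*/2$ | 0.071 | 0.071 | 0.098 | 0.119 | 0.134 | 0.150 |
| ACP, $A_n^*$ | 0.071 | 0.111 | 0.124 | 0.134 | 0.142 | 0.150 |
| ACP, $3A_n^*$ | 0.124 | 0.137 | 0.141 | 0.145 | 0.147 | 0.150 |
| Modified, any of these | 0.071 | 0.071 | 0.071 | 0.071 | 0.071 | 0.071 |

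Consider $\delta(x)=n^{-0.44}x$, which has the form of OC model (I) in ZQH. Here $n\|\delta\|_n^2$ is of order $n^{0.12}$.

With IC ARL $A_n^*$, the ACP chart asymptotically catches this shift at once if it arrives with the first or second monitored profile. If it arrives with the third or a later one, the chart runs as though nothing had happened. With IC ARL $3A_n^*$, the shift is missed even at the first profile. The modified chart catches it immediately in all these cases, and so does the chart with the single bandwidth $h_0$.

## 4. Concluding Remarks

The adaptivity of the ACP chart lasts only up to a polylogarithmic ARL under the penalties that ZQH allow. Beyond that point, more IC data can make the chart polynomially less sensitive. A change of penalty removes the effect and leaves at most a small constant factor to be gained over $\mathcal S_n(\kappa)$.

Three questions remain open. We do not determine $\beta_t$ when $\lambda_n\to\infty$ but $\lambda_n=O(\gamma^2\ln(1/\alpha))$. For the recommended penalty, this is a range of ARLs spanning a factor of order $(\ln\ln n)^2$. We do not close the gap between 0.996 and 1.123. Finally, the results are asymptotic and ignore Monte Carlo error in (2.3), so the size of the effect in small samples is not known.

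## Appendix: Statistical Properties of the ACP Chart

All limits are as $n\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Conditions:**

(C1) $x_i=(i-1/2)/n$, the kernel is $K(x)=0.75(1-x^2)_+$, the pilot bandwidth is of exact order $n^{-1/5}$, and $m_0\ge1$ is fixed.

(C2) $a>1$ is fixed and (2.1) holds, so that $J$ is of exact order $\ln n$.

(C3) The errors are i.i.d. with mean zero and fixed variance $\sigma^2>0$. The distribution $F^*$ is nonrandom, has mean zero, and may depend on $n$. The kurtoses of $F$ and $F^*$ are bounded.

(C4) $g=g_1+g_2$, where $\sup|g_1''|\le C$ and $\|g_2\|_n\le Cn^{-1/3}$.

(C5) $\alpha\to0$, $\ln(1/\alpha)=o(\ln n)$, $\gamma\ge1$, and $\gamma^2=o(\ln n)$.

**Remark A1** Every fixed $g\in C^2[0,1]$ satisfies C4. The term $g_2$ admits the curves used in Proposition 3. □

Fix any $C_0>0$, and let $H=\lfloor C_0/\alpha\rfloor=n^{o(1)}$. By (2.3), $\Pr^*(N\ge t)\ge(1-\alpha)^t\ge c$ for $t\le H$. Write

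$$\omega=\bar\Phi(\gamma),\qquad Z_{j,k,t}=U_{j,k,t}/v_j,\qquad D_{j,k,t}=(U_{j,k,t}-U_{0,k,t})/w_j\quad(j\ge1).$$

An index $j\ge1$ can be selected only if $D_{j,k,t}>\gamma$. Since $w_0=0$ and $0\le w_j\le v_j+v_0$, (2.2) also gives

$$\tilde T_{k,t}\ge Z_{0,k,t},\qquad \tilde T_{k,t}\ge(Z_{j,k,t}-\gamma)v_j/v_0-\gamma.\tag{A.1}$$

**Lemma 1** *Under C1–C3, the following hold for large $n$, uniformly in $j\ne l$.*

*(i) The entries of $\mathbf W_j$ and $\mathbf V_j$ are $O(1/(nh_j))$ and vanish when $|x_i-x_{i'}|>2h_j$. Both matrices have bounded operator norm.*

*(ii) $v_j^2=(1+o(1))\eta/h_j$, where $\eta=8387/4928$.*

*(iii) For a constant $\rho_0<1$,*
$$\frac{|\langle\mathbf V_j,\mathbf V_l\rangle|}{\|\mathbf V_j\|\|\mathbf V_l\|}\le\min\{\rho_0,\,Ca^{-|j-l|/2}\}.$$
*Consequently $\|\mathbf V_j-\mathbf V_l\|\ge c\max\{\|\mathbf V_j\|,\|\mathbf V_l\|\}$.*

*(iv) If the mean curve of each profile satisfies C4, then $\Pr(|\hat\sigma_t^2/\sigma^2-1|>n^{-1/3})\le Cn^{-1/3}$ for every $t$.*

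*Proof.* Local linear weights on an equally spaced design are $O(1/(nh))$, vanish beyond distance $h$, and reproduce linear functions (Tsybakov (2009), Section 1.6). This gives the entry bounds in (i). Bounded absolute row and column sums give the operator norms.

At distance at least $h$ from the boundary, the weights are normalized kernel weights, by symmetry. So for $x_i\in[2h_j,1-2h_j]$, the $(i,i')$ entry of $\mathbf V_j$ is
$$(nh_j)^{-1}\big\{\Psi((x_{i'}-x_i)/h_j)+O(1/(nh_j))\big\},\qquad \Psi=2K-K*K.$$
The remaining rows contribute $O(1)$ to $\|\mathbf V_j\|^2$. Thus (ii) holds with
$$\eta=2\int\Psi^2=2\Big(4\cdot\frac35-4\cdot\frac{1269}{2560}+\frac{167}{385}\Big).$$

For $j<l$, (i) gives $|\langle\mathbf V_j,\mathbf V_l\rangle|\le C/h_j$, and hence the geometric bound in (iii). For fixed $l-j$, put $e=a^{l-j}$. The normalized inner product then converges, uniformly in $j$, to $\sqrt e\int\Psi(x)\Psi(ex)\,dx/\int\Psi^2$. This has modulus below one, because the two functions have different supports. Together these facts give $\rho_0$.

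For (iv), a mean curve $g$ obeying C4 has $\|(\mathbf I-\mathbf W_*)g\|^2=O(n^{1/3})$. So $\|(\mathbf I-\mathbf W_*)\mathbf Y_s\|^2$ has mean $(n-\operatorname{tr}\mathbf V_*)\sigma^2+O(n^{1/3})$ and variance $O(n)$. Apply Chebyshev's inequality. □

Define the unit vector $\mathbf c_{k,t}$ by
$$\mathbf c_{k,t}(s)=\Big\{\frac{t}{k(t-k)}\Big\}^{1/2}\Big\{I(s>k)-\frac{t-k}{t}\Big\}I(s\le t),$$
and put $\boldsymbol\xi_{k,t}=\sigma^{-1}\sum_s\mathbf c_{k,t}(s)\boldsymbol\varepsilon_s$. Its $n$ coordinates are independent and standardized, and have bounded fourth moments. For $\mathbf A$ of the form $\mathbf V_j$ or $\mathbf V_j-\mathbf V_l$, let
$$Q(\mathbf A,k,t)=\frac{(\sigma^2/\hat\sigma_t^2)\,\boldsymbol\xi_{k,t}^T\mathbf A\boldsymbol\xi_{k,t}-\operatorname{tr}\mathbf A}{\sqrt2\|\mathbf A\|}.$$
For an IC process, these variables include all the $Z$'s and $D$'s.

Let $\Pr_G$ be the law under which the $Q$'s are jointly normal with mean zero and covariances
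$$\langle\mathbf c_{k,t},\mathbf c_{k',t'}\rangle^2\,\frac{\langle\mathbf A,\mathbf A'\rangle}{\|\mathbf A\|\|\mathbf A'\|}.\tag{A.2}$$
Call an event *simple* if it is determined by at most $(HJ)^4$ inequalities $Q(\mathbf A,k,t)>x$, with $t\le H$ and $x$ nonrandom. The events $\{N\ge t\}$ and $\{lr_t>x\}$ are simple.

**Lemma 2** *Under C1–C5, there is $c>0$ such that, for large $n$ and all simple events $E$, $|\Pr(E)-\Pr_G(E)|\le n^{-c}$ when the process is IC. The same holds for $\Pr^*$.*

*Proof.* Split the design into $B=\lfloor h_0^{-1/2}\rfloor$ consecutive blocks of nearly equal size. Obtain $\mathbf A^\circ$ from $\mathbf A$ by deleting the diagonal and the entries that link different blocks. By Lemma 1, each row of $\mathbf A$ has squared norm at most $C\|\mathbf A\|^2/n$, and only $O(Bnh_0)$ rows contain linking entries. Hence
$$\|\mathbf A-\mathbf A^\circ\|^2\le C\{h_0^{1/2}+(nh_J)^{-1}\}\|\mathbf A\|^2,\qquad |\operatorname{tr}\mathbf A|\le Ch_J^{-1/2}\|\mathbf A\|.$$

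Let $Q^\circ=\boldsymbol\xi^T\mathbf A^\circ\boldsymbol\xi/(\sqrt2\|\mathbf A\|)$. For any symmetric $\mathbf M$, $\operatorname{var}(\boldsymbol\xi^T\mathbf M\boldsymbol\xi)\le C\|\mathbf M\|^2$. With Lemma 1(iv) and $q\le1/2$, this gives $\Pr(|Q-Q^\circ|>n^{-c})\le n^{-c}$.

The vector of the $Q^\circ$'s is a sum of $B$ independent centered vectors, one for each block. A quadratic form in $\boldsymbol\xi$ whose matrix $\mathbf M$ has zero diagonal has fourth moment at most $C\|\mathbf M\|^4$. So each coordinate of each summand has third absolute moment $O(B^{-3/2})$.

The $Q^\circ$'s have the covariances of a standard Gaussian linear functional evaluated at $\mathbf A^\circ\otimes\mathbf c\mathbf c^T/\|\mathbf A\|$. Evaluating the same functional at $\mathbf A\otimes\mathbf c\mathbf c^T/\|\mathbf A\|$ gives (A.2), and changes each coordinate by at most $n^{-c}$ in $L^2$.

Let $f$ be a $[0,1]$-valued function of $M\le(HJ)^4$ coordinates whose partial derivatives up to order three are $O(\epsilon^{-3})$. Replace the blocks one at a time by normal vectors with the same covariances, as in Lindeberg's method. Taylor's formula bounds the total error by $CM^3\epsilon^{-3}B^{-1/2}$. Adding the two approximations above, we get for some $c_1>0$
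$$|Ef(Q)-E_Gf(Q)|\le CM^3\epsilon^{-3}n^{-c_1}.\tag{A.3}$$

Write the indicator of $E$ as a multilinear function of the $M$ indicators that determine it. Replace each of these by a smooth step that agrees with it outside an $\epsilon$-neighborhood of its threshold. The result is a function $f$ as above. A coordinate falls in its neighborhood with probability $O(\epsilon)$ under $\Pr_G$. By (A.3) for a smooth bump, it does so with probability $O(\epsilon+\epsilon^{-3}n^{-c_1})$ under $\Pr$. Take $\epsilon=n^{-c_1/4}$ and use $M=n^{o(1)}$. The case of $\Pr^*$ follows by scale invariance. □

**Lemma 3** *(i) For $k<k'<t$, $\langle\mathbf c_{k,t},\mathbf c_{k',t}\rangle^2=k(t-k')/\{k'(t-k)\}$. For $x\ge1$,*
$$\Pr{}_G\big(\max_kQ(\mathbf A,k,t)>x\big)\le Cx^2\bar\Phi(x)\ln t.$$

*(ii) If $t'\le k$, then $\langle\mathbf c_{k,t},\mathbf c_{k',t'}\rangle=0$.*

*(iii) If $t-k\le r$ and $t'<t$, then*
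$$\langle\mathbf c_{k,t},\mathbf c_{k',t'}\rangle^2\le\min\Big\{1-\frac1{r(r+1)},\ \frac{2r^2}{t'-k'}\Big\}.$$

*Proof.* The identity in (i) is a direct calculation. It shows that, in the variable $y=\ln\{k/(t-k)\}\in[-\ln t,\ln t]$, the correlation is $\exp(-|y-y'|)$. A stationary standard Gaussian process with this correlation exceeds $x$ on a unit interval with probability asymptotic to $x^2\bar\Phi(x)$ (Pickands (1969)). A union bound completes (i).

Since $\mathbf c_{k',t'}$ sums to zero, the inner product in (ii) and (iii) equals
$$\{1/k+1/(t-k)\}^{1/2}\sum_{k<s\le t'}\mathbf c_{k',t'}(s).$$
This proves (ii). If $k'\le k$, each term of the sum is at most $(t'-k')^{-1/2}$, which gives the second bound in (iii). If $k'>k$, that bound exceeds one. The first bound holds because $\mathbf c_{k',t'}(t)=0$ while $\mathbf c_{k,t}(t)^2\ge1/\{r(r+1)\}$. □

**Proposition 1** *Assume C1–C5. Then $\min_{m_0<t\le H}L_t\to\infty$, and the following hold uniformly for $m_0<t\le H$.*

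*(i) If $\gamma^2\ge2(1+c_0)\ln J$ for some $c_0>0$, and $\lambda_n\to\lambda\in[0,\infty)$, then (2.5) holds.*

*(ii) If $\lambda_n/\{\gamma^2\ln(1/\alpha)\}\to\infty$, then $L_t\le\ln n$ for large $n$. Hence $v_0L_t=n^{\beta_t/2+o(1)}$ with $\beta_t=p$.*

*Proof.* The errors in Lemma 2 are $o(\alpha)$, and $\Pr_G(N\ge t)\ge c$ for $t\le H$.

*Step 1: a first lower bound.* By Lemma 3(ii), $Z_{0,t-1,t}$ is independent of $\{N\ge t\}$ under $\Pr_G$. So (A.1) and (2.3) give $\bar\Phi(L_t)\le2\alpha$ for large $n$. Thus $L_t\ge z$, where $z=\bar\Phi^{-1}(2\alpha)\to\infty$.

*Step 2: upper bounds.* At a given $t\le H$, all $Z_{j,k,t}$ are at most $\ln n$, except on an event of $\Pr^*$-probability $o(\alpha)$. If in addition no index above $j^*$ is selected, then
$$lr_t\le\ln n\cdot\max_{j\le j^*}v_j/v_0.$$
Taking $j^*=J$ gives $v_0L_t\le n^{q/2+o(1)}$ for all $t\le H$.

In case (ii), take $j^*=0$. By Lemma 3(i), a nonzero index is selected at time $t$ with probability at most $CJ\gamma^2\omega\ln H+o(\alpha)=o(\alpha)$. This proves (ii).

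In case (i) with $\lambda>0$, fix $t$ and $0<u<\min\{1,\lambda/(t-m_0)\}$, and take $j^*=\lceil(1-u)J\rceil$. A larger index is selected with probability at most
$$(t-m_0)uJ\omega+o(\alpha)\le(1-c)\alpha.$$
Since $\Pr^*(N\ge t)\to1$, we get $v_0L_t\le n^{\{q-u(q-p)\}/2+o(1)}$. This proves the upper half of (2.5) for each fixed $t$. As $\beta_t\to q$ when $t\to\infty$, the bound obtained with $j^*=J$ makes it uniform.

*Step 3: the lower bound in case (i).* Fix an integer $r\ge1$ and $u\in(0,1)$ with $ru>\lambda$, taking $r=1$ if $\lambda=0$. We show that
$$v_0L_t\ge n^{\{q-u(q-p)\}/2-o(1)}\quad\text{uniformly for }m_0+r\le t\le H.\tag{A.4}$$
This suffices. Indeed, given $\epsilon>0$, let $r_0$ be the least positive integer with $\lambda/r_0<\epsilon$. Apply (A.4) with $r=\min\{t-m_0,r_0\}$ and $u=\lambda/r+\epsilon$, or use Step 1 if this $u$ is at least one.

Let $\mathcal I=\{(j,k):j\ge(1-u)J,\ t-r\le k<t\}$. For $(j,k)\in\mathcal I$, put $E_{jk}=\{Z_{j,k,t}>\gamma+1/J\}$. Since $\gamma/J\to0$, $\Pr_G(E_{jk})=(1+o(1))\omega$. By (A.1), on $E_{jk}$,
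$$v_0\,lr_t\ge v_j/J-\gamma v_0\ge n^{\{q-u(q-p)\}/2-o(1)}.\tag{A.5}$$

Fix $(j,k)\in\mathcal I$ and write $X=Z_{j,k,t}$. Let $G_{jk}$ be the union of the following events:

(a) $Z_{l,k',t}>\gamma$, for $(l,k')\in\mathcal I\setminus\{(j,k)\}$;

(b) $D_{l,k',t'}>\gamma$, for $l\ge1$, $t-r<t'<t$ and $m_0\le k'<t'$;

(c) $Z_{0,k',t'}>z$, for $t-r<t'<t$ and $m_0\le k'<t'$.

Step 4 shows that, uniformly,
$$\Pr{}_G(X>\gamma,\ G_{jk})=o(\omega).\tag{A.6}$$
The events $E_{jk}\setminus G_{jk}$ are disjoint by (a). On each of them there is no signal strictly between $t-r$ and $t$, by (b), (c) and Step 1. Also, $E_{jk}$ is independent of $\{N>t-r\}$ under $\Pr_G$, by Lemma 3(ii). Therefore
$$\Pr{}_G\Big(\bigcup E_{jk},\,N\ge t\Big)\ge|\mathcal I|\,\omega\,\{\Pr{}_G(N>t-r)-o(1)\}\ge(1-o(1))\,ruJ\omega\,\Pr{}_G(N\ge t).$$
Now $ruJ\omega=ru\alpha/\lambda_n\ge(1+c)\alpha$. By Lemma 2, $\Pr^*(\bigcup E_{jk}\mid N\ge t)>\alpha$ for large $n$. Then (2.3) and (A.5) give (A.4).

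*Step 4: proof of (A.6).* Call a variable $Y$ in (a)–(c) *near* if its correlation $\rho_Y$ with $X$ has modulus above $\gamma^{-2}$. By Lemma 1(iii), the matrix factor in (A.2) is $O(a^{-|j-l|/2}+a^{-j/2})$, with $l=0$ in (c). Moreover $a^{-j/2}\le n^{-c}$. So no variable in (c) is near, and only $O(1+\ln\gamma)$ values of $l$ occur among near variables. By Lemma 3(iii), only $O(\gamma^2)$ pairs $(k',t')$ occur.

Every $\rho_Y$ is at most a constant $\rho_1<1$. In (a), this follows from Lemma 1(iii) if $k'=k$, and otherwise from Lemma 3(i), which bounds the other factor by $1-1/r$. In (b), it follows from Lemma 3(iii). Since $X>\gamma$ and $Y>\gamma$ imply $X+Y>2\gamma$, the near variables contribute at most
$$C\gamma^3\,\bar\Phi\big(\gamma\sqrt{2/(1+\rho_1)}\big)=o(\omega).$$

For the other variables, write $Y=Y^\perp+\rho_YX$, where the $Y^\perp$ are jointly independent of $X$. We may assume $X\le2\gamma$, because $\bar\Phi(2\gamma)=o(\omega)$. An event in (a) or (b) then forces $Y^\perp>\gamma-2/\gamma$, and an event in (c) forces $Y^\perp>z-1/z$.

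By the symmetry of $X$, the probability that some $Y^\perp$ exceeds its reduced threshold is at most twice the probability that some $Y$ does. By Lemma 3(i), this is at most
$$C\{J\omega+(r-1)(J\gamma^2\omega+z^2\alpha)\ln H\}.\tag{A.7}$$
The hypothesis on $\gamma$ gives $J\omega\le\exp(-c\gamma^2)$, so (A.7) tends to zero if $r=1$. If $r>1$, then $\lambda>0$, so $\alpha$ is of exact order $J\omega$ and both $z^2$ and $\ln H$ are $O(\gamma^2)$. Then (A.7) is $O(\gamma^4J\omega)\to0$. Multiplying by $\Pr_G(X>\gamma)=\omega$ proves (A.6). □

**Proposition 2** *Assume either case of Proposition 1. Let $m_0\le\tau=O(1/\alpha)$, let $\delta$ be linear, put $\beta=\beta_{\tau+1}$, and fix $\epsilon>0$. Let $N_\delta$ and $N_0$ be the signal times with and without the shift, computed from the same errors.*

*(i) If $n\|\delta\|_n^2\ge n^{\beta/2+\epsilon}$, then $\Pr(N_\delta\le\tau+1)\to1$.*

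*(ii) If $n\|\delta\|_n^2\le n^{\beta/2-\epsilon}$, then $\Pr(N_\delta=N_0)\to1$, and*
$$\liminf\,\alpha\,E(N_\delta-\tau\mid N_\delta>\tau)\ge1.$$

*Proof.* Take $C_0$ large enough that $\tau<H$. Let $\boldsymbol\mu_{k,t}$ have coordinates $\sigma^{-1}\delta(x_i)\sum_{s>\tau}\mathbf c_{k,t}(s)$. Local linear smoothers reproduce $\delta$, so $\mathbf V_j\boldsymbol\mu_{k,t}=\boldsymbol\mu_{k,t}$ and $\hat\sigma_t$ is unaffected by the shift. The shift therefore adds the same amount,
$$\Delta_{k,t}=(\sigma^2/\hat\sigma_t^2)\big(\|\boldsymbol\mu_{k,t}\|^2+2\boldsymbol\mu_{k,t}^T\boldsymbol\xi_{k,t}\big),$$
to $U_{j,k,t}$ for every $j$, and leaves $\tilde\jmath$ unchanged. Below, $U$ and $Z$ denote the values without the shift.

In case (i), $\|\boldsymbol\mu_{\tau,\tau+1}\|^2\ge n^{\beta/2+\epsilon}/(2\sigma^2)$ and $\Delta_{\tau,\tau+1}=(1+o_p(1))\|\boldsymbol\mu_{\tau,\tau+1}\|^2$. Since $Z_{0,\tau,\tau+1}=O_p(1)$, the claim follows from (A.1) and Proposition 1.

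In case (ii), we may take $\epsilon<p/2$. We have $\|\boldsymbol\mu_{k,t}\|^2\le Hn\|\delta\|_n^2/\sigma^2$. By Chebyshev's inequality and a union bound, all $|\Delta_{k,t}|$ with $t\le H$ are at most $n^{\beta/2-\epsilon/2}$, with probability tending to one. On this event, the two charts can disagree by time $H$ only if
$$|U_{j,k,t}-v_0L_t|\le n^{\beta/2-\epsilon/2}\tag{A.8}$$
for some $j$, $k$ and $\tau<t\le H$.

If $v_j\ge n^{\beta/2-\epsilon/4}$, (A.8) confines $Z_{j,k,t}$ to a nonrandom interval of length at most $2n^{-\epsilon/4}$. Otherwise, since $\beta_t\ge\beta$, it forces $Z_{j,k,t}\ge n^{\epsilon/4-o(1)}$. By Lemma 2, either event has probability at most $n^{-c}$. There are $n^{o(1)}$ triples $(j,k,t)$, so the charts agree up to time $H$ with probability tending to one.

Lemma 2 also shows that $\Pr^*(lr_t=L_t)=o(\alpha)$. The minimality of $L_t$ then implies that the left side of (2.3) is $(1+o(1))\alpha$, uniformly for $t\le H$. Hence $\Pr(N_0>t)=(1-\alpha)^{t-m_0}+o(1)$ uniformly in this range, and the same is true of $N_\delta$. Both claims follow by letting $C_0\to\infty$, after summing over $t$ for the second. □

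A chart that uses $Z_{j,k,t}$ for a single $j$ has limits at most $\ln n$, as in Step 2. By the proof of (i), it detects a linear shift at once when $n\|\delta\|_n^2\ge n^{\epsilon}h_j^{-1/2}$. This justifies the comparison in Section 3.

**Proposition 3** *Assume C1, C2 and C5, and let the errors be normal. Fix $m_0\le\tau<t$, and let*
$$\kappa<\kappa_0=\{9\sqrt3/(5\pi)\}^{1/2}=0.9961\ldots.$$
*Let $N$ be the signal time of any chart satisfying $\Pr(N=s\mid N\ge s)\le\alpha$ for all $s$ when $g=\delta=0$. Then there are $\delta\in\mathcal S_n(\kappa)$ and $g$ satisfying C4 for which $\Pr(N\le t)\to0$.*

*Proof.* Let $b_i=n^{-p'}(\ln n)^{-i}$ for $0\le i<J'=\lfloor(q'-p')\ln n/\ln\ln n\rfloor$. For a small $\epsilon>0$, put $M_i=(1-\epsilon)\sqrt3/(\pi b_i)$. The $i$th prior is
$$\delta(x)=\sum_{M_i/\ln n<m\le M_i}\theta_m\sqrt2\cos(\pi mx),$$
with independent $\theta_m\sim N(0,S_m)$ and
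$$S_m=\frac{5(1+\epsilon)R_{b_i}^2}{4M_i}\Big\{1-\Big(\frac m{M_i}\Big)^4\Big\}.$$
The frequency bands are disjoint, and the cosines are orthonormal both on the design and in $L^2[0,1]$. Dropping the index $i$, we have uniformly
$$\sum S_m\sim(1+\epsilon)R_b^2,\qquad \sum(\pi m)^4S_m\sim(1+\epsilon)(1-\epsilon)^4\frac{R_b^2}{b^4},\qquad \sum S_m^2\sim\frac{10(1+\epsilon)^2R_b^4}{9M}.$$

By Chebyshev's inequality, the first two constraints of $\mathcal S_n(\kappa)$ hold with probability tending to one. So does the third. Indeed, by Bernstein's inequality for trigonometric polynomials, $\sup|\delta''|$ is at most twice its maximum over $O(M)$ points, and each value is normal with variance $O(R_b^2/b^4)$.

Take $g=-(t-\tau)\delta/t$. On $\mathcal S_n(\kappa)$ it satisfies C4, since $R_b\le n^{-3/8+o(1)}$. Let $P_i$ be the resulting mixture law of the first $t$ profiles, and let $\Lambda_i$ be its likelihood ratio against $g=\delta=0$. This ratio depends only on one standardized coefficient for each frequency in the $i$th band. These coefficients are independent, $N(0,1)$ under the null, and $N(0,1+\nu S_m)$ under $P_i$.

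Under $P_i$, the variance of $\ln\Lambda_i$ is
$$\frac12\sum\nu^2S_m^2\sim\frac{(1+\epsilon)^2}{1-\epsilon}\,\frac{\kappa^2}{\kappa_0^2}\,2\ln(J/\alpha).$$
Its mean, $\frac12\sum\{\nu S_m-\ln(1+\nu S_m)\}$, is at most half its variance. For small $\epsilon$ there is thus $c>0$ with $P_i\{\Lambda_i\le(J/\alpha)^{1-c}\}\to1$. Each $\Lambda_l$ with $l\ne i$ has mean one under $P_i$.

Let $\bar\Lambda$ and $\bar P$ be the averages over $i$. Since $J'=J^{1-o(1)}$ and $\alpha\to0$, we have $\alpha\bar\Lambda\to0$ in $\bar P$-probability. The null probability of $\{N\le t\}$ is at most $t\alpha$. So, for every $\epsilon'>0$,
$$\bar P(N\le t)\le\bar P(\alpha\bar\Lambda>\epsilon')+\epsilon't .$$
Hence $\bar P(N\le t)\to0$, and the claim follows because the priors concentrate on $\mathcal S_n(\kappa)$. □

**Proposition 4** *Assume C1–C5, let $a\le1.4$, and let $\gamma$ be given by (2.6). Fix $m_0\le\tau<t$ and $\kappa\ge1.123$. Then $\Pr(\tau<N\le t)\to1$, uniformly over $\delta\in\mathcal S_n(\kappa)$ and $g$ satisfying C4.*

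*Proof.* By Proposition 1(ii), the limits tend to infinity and are at most $\ln n$. Before the shift $lr_s=O_p(1)$, because $J\omega\to0$. Hence $\Pr(N\le\tau)\to0$.

Let $\delta$ have scale $b$. Since $a\le1.4$, some $h=h_j$ lies in $[1.5b,2.1b]$. For $x_i\in[h,1-h]$, the smoother puts symmetric weights $\pi_m\ge0$ on the points $x_i+m/n$. Therefore
$$(\mathbf W_j\delta)_i-\delta(x_i)=\int P(y)\delta''(x_i+y)\,dy,\qquad P(y)=\frac12\sum_m\pi_m\big(|m|/n-|y|\big)_+ .$$
Here $\int P=\frac12\sum_m\pi_m(m/n)^2\sim h^2/10$. Also $n^{-1}\sum_{i\in\mathbb Z}P(y-i/n)=\int P$ for all $y$, since $P$ is piecewise linear with knots in $\mathbb Z/n$.

By the Cauchy–Schwarz inequality, these interior points contribute at most $(\int P)^2\int(\delta'')^2$ to $\|(\mathbf I-\mathbf W_j)\delta\|_n^2$. The boundary points contribute $O(h^5\sup|\delta''|^2)=o(R_b^2)$.

The mean of the standardized contrast at the split $\tau$ is $\boldsymbol\mu=(\nu/n)^{1/2}(\delta(x_i))_{i\le n}$. It follows that
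$$\boldsymbol\mu^T\mathbf V_j\boldsymbol\mu=\|\boldsymbol\mu\|^2-\|(\mathbf I-\mathbf W_j)\boldsymbol\mu\|^2\ge\nu R_b^2\{1-(h/b)^4/100-o(1)\}.$$
The cross term $2\boldsymbol\mu^T\mathbf V_j\boldsymbol\xi_{\tau,t}$ is $O_p(\|\boldsymbol\mu\|)=o_p(v_j)$, and the centered noise term is $O_p(v_j)$. Estimating $\sigma^2$ contributes $o_p(v_j)$ by Lemma 1(iv). So, with $f(x)=\sqrt x\,(1-x^4/100)$,
$$Z_{j,\tau,t}\ge\{\kappa f(h/b)/\sqrt\eta-o_p(1)\}\,\gamma_* .$$

The function $f$ is concave, and both $f(1.5)$ and $f(2.1)$ exceed 1.1627. Moreover $1.123\times1.1627>1.305>\sqrt\eta$, and $\gamma/\gamma_*\to1$. Thus $Z_{j,\tau,t}\ge(1+c)\gamma$ with probability tending to one. As $v_j/v_0\ge n^c$, (A.1) then gives $lr_t>\ln n\ge L_t$. □

**Remark A2** The bootstrap of ZQH takes $F^*$ to be the empirical distribution of the residuals of the $m_0$ IC profiles about their smoothed average. Centering this distribution does not affect the chart. Suppose those profiles follow C1, and that $F$ and $g\in C^2[0,1]$ are fixed.

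The residuals differ from the errors by terms whose average fourth power is $o_p(1)$. So the kurtosis of $F^*$ is below a constant with probability tending to one. Proposition 1 holds for every such sequence $F^*$, and hence holds in probability for the bootstrap limits. Propositions 2(i) and 4 use only bounds on the limits, and carry over.

Proposition 2(ii) uses nonrandom thresholds in (A.8). It carries over when the calibration data are independent of the monitored data. Without that independence, its hypothesis still gives $N_\delta\to\infty$ in probability for fixed $\tau$. This is because, at each fixed $t>\tau$, the unshifted $lr_t$ is $O_p(1)$, while $\Delta_{k,t}=o_p(v_0L_t)$ and $L_t\to\infty$. □
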